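# The Minimax Per-Action Regret of Sleeping Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial bandits with $K$ arms, of which at most $A$ are awake in each of $T$ rounds. The regret against an arm is counted over the rounds in which that arm is awake. Known upper and lower bounds differ by a factor that grows with $K$, even when $A=2$. We prove that the minimax regret against adaptive adversaries is of order $\sqrt{AT\,(1+\ln(\min\{K,T\}/A))}$. The lower bound holds even if each arm is awake on a single interval. For such arms, we then show that the logarithm disappears when the adversary is oblivious: a new algorithm has regret at most $14\sqrt{AT}$ for every $K$. The same algorithm tracks any sequence of arms with $S$ segments in the ordinary $A$-armed bandit with regret at most $14\sqrt{SAT}$, which is optimal up to the constant.

## 1. Introduction

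In the sleeping bandit problem, a learner chooses among $K$ arms that are not always available. In each round $t=1,\dots,T$, an adversary picks a nonempty set $\mathcal A_t$ of at most $A$ awake arms, and losses $\ell_{k,t}\in[0,1]$ for $k\in\mathcal A_t$. The learner sees $\mathcal A_t$, plays a possibly random arm $I_t\in\mathcal A_t$, and observes only $\ell_{I_t,t}$. The *per-action regret* against arm $k$ is
$$
R_{k,T}=\sum_{t=1}^T \mathbf 1\{k\in\mathcal A_t\}\,\bigl(\ell_{I_t,t}-\ell_{k,t}\bigr),
$$
and the learner wants $\max_k\mathbb E[R_{k,T}]$ to be small. This is the bandit version of the criterion of Freund et al. (1997) and Blum and Mansour (2007).

An *adaptive* adversary may choose $\mathcal A_t$ and the losses of round $t$ as randomized functions of the earlier rounds. An *oblivious* adversary fixes all of them in advance. We assume that $2\le A\le\min\{K,T\}$ and that the learner knows these three numbers.

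**Known bounds.** Keeping the same $A$ arms awake gives the lower bound $\Omega(\sqrt{AT})$ of Auer et al. (2002). The best upper bounds that we know of are due to Nguyen and Mehta (2024):
$$
O\bigl(\sqrt{AT\ln K}\bigr)\qquad\text{and}\qquad O\Bigl(\sqrt{T\sqrt{AK}}\Bigr). \tag{1}
$$
They leave open whether the total number of arms matters at all.

With full information it does not. Give the awake arms weights proportional to the positive parts of their current regrets, and count the learner's loss in expectation. Then $\sum_k (R_{k,t})_+^2$ grows by at most $A$ per round, so every regret is at most $\sqrt{AT}$, even against an adaptive adversary. Lower bounds for bandits with expert advice (Chase et al., 2025) do not settle the question either, because there every expert takes part in every round.

**The role of the adversary.** Let
$$
L=2+\ln\frac{\min\{K,T\}}{A}.
$$
Sections 2 and 3 show that, against adaptive adversaries,
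$$
\frac{\sqrt{ATL}}{240}\;\le\;\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_k\,\mathbb E[R_{k,T}]\;\le\;18\sqrt{ATL}. \tag{2}
$$
The lower bound is the main part of (2). In particular, two awake arms per round are enough to force a regret of order $\sqrt{T\ln T}$.

In that lower bound each arm is awake on one interval, as in the mortal bandits of Chakrabarti et al. (2008). Sections 4 and 5 show that an oblivious adversary can force only order $\sqrt{AT}$ with such arms. The two kinds of adversaries therefore have different minimax rates.

Section 5 also applies the new algorithm to tracking the best arm. The bounds of Auer et al. (2002) and Audibert and Bubeck (2010) for that problem exceed $\sqrt{SAT}$ by a logarithmic factor, which we remove.

## 2. An upper bound against adaptive adversaries

Fix an integer $N\ge A$ and reals $m\ge2$ and $\beta\ge2(m+1)$. For $z>0$ and $x\in\mathbb R^N$, define
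$$
f(z)=\frac{\beta}{m-1}\Bigl(\frac\beta z\Bigr)^{m-1},\qquad
\Phi(x)=\min_{\lambda>\max_k x_k}\Bigl\{\lambda+\sum_{k=1}^N f(\lambda-x_k)\Bigr\}.
$$
The minimizer $\lambda(x)$ is the unique value for which the weights
$$
q_k(x)=\Bigl(\frac{\beta}{\lambda(x)-x_k}\Bigr)^m
$$
sum to one. In particular, $\lambda(x)-x_k\ge\beta$ for all $k$.

Given a nonempty set $\mathcal A$ of coordinates with losses $\ell_k\in[0,1]$, let $p$ be $q(x)$ conditioned on $\mathcal A$. After drawing $J\sim p$, we estimate the learner's excess loss over coordinate $k$ by
$$
r_k=\ell_J\Bigl(1-\frac{\mathbf 1\{J=k\}}{p_k}\Bigr)\quad\text{for }k\in\mathcal A,\qquad r_k=0\quad\text{otherwise.} \tag{3}
$$

> **Algorithm 1** (Polynomial potential with delayed admission)
>
> *Parameters:* $N=\min\{K,T\}$, $m=L$ and $\beta=3A^{-1/m}\sqrt{mAT}$.
>
> *Initialization:* $x=0\in\mathbb R^N$, and no arm is admitted.
>
> *For* each round $t=1,\dots,T$:
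> 1. Admit every arm not yet admitted that has now been awake in more than $\sqrt{AT}$ rounds, and give it an unused coordinate.
> 2. If no admitted arm is awake, play any awake arm and end the round.
> 3. Otherwise, let $\mathcal A$ be the coordinates of the awake admitted arms, play $J\sim p$, and replace $x$ by $x+r$.

**Theorem 1.** *For every adaptive adversary and every arm $k$, Algorithm 1 satisfies $\mathbb E[R_{k,T}]\le18\sqrt{ATL}$.*

The ingredients of this algorithm are known. The potential is that of Audibert and Bubeck (2010), and Nguyen and Mehta (2024) use the corresponding Tsallis regularizer for the second bound in (1). The exponent is tuned as in Kale (2014). Conditioning on the awake arms and giving zero excess loss to the others is the generic reduction of Adamskiy et al. (2012) and Gaillard et al. (2014). The latter paper observes that a second-order term in the excess losses receives no contribution from sleeping arms. This fact drives the following lemma, which we use again in Section 4.

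**Lemma 2.** *For all $x\in\mathbb R^N$,*
$$
\max_k x_k\le\Phi(x)\le\lambda(x)+\beta N^{1/m}. \tag{4}
$$
*If $|\mathcal A|\le A$, the vector (3) satisfies $\mathbb E[r_k]=p^\top\ell-\ell_k$ for $k\in\mathcal A$, and*
$$
\mathbb E\bigl[\Phi(x+r)\bigr]\le\Phi(x)+\frac m\beta\,A^{1-1/m}. \tag{5}
$$

**Proof.** Write $z_k=\lambda(x)-x_k$ and $q_k=q_k(x)$. The first inequality in (4) holds because $f\ge0$. The second follows from $f(z_k)\le\beta q_k^{1-1/m}$ and Jensen's inequality. The value of $\mathbb E[r_k]$ is immediate from (3).

For (5), note that $-f'(z_k)=q_k$ and $f''(z_k)=(m/\beta)\,q_k^{1+1/m}$. Moreover, $f''$ is decreasing, and
$$
\frac{f''(z_k-1)}{f''(z_k)}\le\Bigl(1-\frac1\beta\Bigr)^{-(m+1)}\le2 .
$$
Since $r_k\le1$, the value $\lambda(x)$ is admissible in the definition of $\Phi(x+r)$, and Taylor's formula gives
$$
\Phi(x+r)-\Phi(x)\le\sum_k q_kr_k+\frac m\beta\sum_{k\in\mathcal A}q_k^{1+1/m}\,r_k^2 .
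$$
The first sum is proportional to $\sum_{k\in\mathcal A}p_kr_k=0$. In the second,
$$
\mathbb E[r_k^2]\le(1-p_k)+p_k\Bigl(\frac1{p_k}-1\Bigr)^2=\frac{1-p_k}{p_k}\le\frac1{q_k}.
$$
Finally, $\sum_{k\in\mathcal A}q_k^{1/m}\le A^{1-1/m}$ by Hölder's inequality. ∎

**Proof of Theorem 1.** We have $2\le m\le2+\ln(T/2)\le T$, so $\beta\ge3\sqrt{mT}\ge3m\ge2(m+1)$, as required.

The awake sets have total size at most $AT$. Hence fewer than $\sqrt{AT}\le T$ arms are admitted, and there are enough coordinates.

Let $x_T$ be the final vector. Let $X$ be its coordinate for arm $k$ if $k$ is admitted, and $0$ otherwise. In the second case some coordinate is unused and still equals $0$. So $X\le\Phi(x_T)$ in both cases.

The regret against $k$ before its admission is at most $\sqrt{AT}$. By Lemma 2, the expected regret from then on is $\mathbb E[X]$. As $\lambda(0)=\beta N^{1/m}$, inequalities (4) and (5) give
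$$
\mathbb E[R_{k,T}]\le\sqrt{AT}+2\beta N^{1/m}+\frac{mT}{\beta}A^{1-1/m}.
$$
Since $N^{1/m}\le \mathrm e\,A^{1/m}$, this is at most $\sqrt{AT}+(6\mathrm e+1/3)\sqrt{mAT}\le18\sqrt{ATL}$. ∎

## 3. A matching lower bound

**Theorem 3.** *For every learner, there are an adaptive adversary and an arm $k$ such that*
$$
\mathbb E[R_{k,T}]\ge\frac{\sqrt{ATL}}{240}.
$$
*Under this adversary, the rounds in which any given arm is awake form an interval.*

When $L$ is small, the classical bound suffices. We use it in the form established in the proof of Theorem 5.1 of Auer et al. (2002).

**Lemma 4 (Auer et al., 2002).** *For $2\le A\le T$, there is a distribution over pairs formed by an arm $i^\star\in\{1,\dots,A\}$ and a loss table in $[0,1]^{A\times T}$ under which every $A$-armed bandit learner has $\mathbb E\sum_{t=1}^T(\ell_{I_t,t}-\ell_{i^\star,t})\ge\sqrt{AT}/20$.*

For large $L$, we use one permanent arm and a queue of challengers, at most one of which is good. Exploring the challengers costs regret against the permanent arm, while ignoring them costs regret against a good challenger. This tension also underlies lower bounds of Daniely et al. (2015) and Nguyen and Mehta (2024). Adversaries that react to exploration appear in Marinov and Zimmert (2021) and Chase et al. (2025).

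The additional device here is to make the gap of a challenger *inversely proportional to the likelihood ratio in its favor*. On average over the hypotheses, ignoring a challenger then costs the same amount per round, whatever has been learned about it. Each dyadic range of the likelihood ratio also adds the same amount to the expected cost of exploration, and there are order $L$ such ranges.

### 3.1 The adversaries

Let
$$
G=\Bigl\lfloor\tfrac14\bigl(\min\{K,T\}/A\bigr)^{1/3}\Bigr\rfloor .
$$
If $G\le7$, then $L<13$ and Theorem 3 follows from Lemma 4. We therefore assume $G\ge8$, and set
$$
B=A-1,\qquad M=16BG,\qquad \delta=G\sqrt{\frac{B\ln G}{T}}.
$$
From $64AG^3\le\min\{K,T\}$ we get $M+1\le K$ and $\delta\le1/8$.

Arm $0$ is always awake and has loss $1/2$. Arms $1,\dots,M$ are the challengers, and any other arms never wake up.

Challenger $k$ carries a number $\Lambda_{k,t}$, with $\Lambda_{k,0}=1$. It *retires* as soon as this number leaves the interval $(1/2,G)$. The awake challengers in round $t$ are the $B$ unretired ones with the smallest indices, or all unretired ones if fewer remain. Each arm is thus awake on an interval. The gap of an awake challenger is
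$$
d_{k,t}=\frac{\delta}{\Lambda_{k,t-1}}\in\Bigl[\frac\delta G,\frac14\Bigr],
$$
and we put $d_{0,t}=0$.

We define one adversary for each $h\in\{0,1,\dots,M\}$. Under adversary $h$, the awake challengers have conditionally independent Bernoulli losses, with mean $1/2-d_{k,t}$ if $k=h$ and mean $1/2+d_{k,t}$ otherwise.

All these adversaries update $\Lambda$ in the same way. If challenger $k$ is played in round $t$, then
$$
\Lambda_{k,t}=\Lambda_{k,t-1}\Bigl(\frac{1+2d_{k,t}}{1-2d_{k,t}}\Bigr)^{1-2\ell_{k,t}} .
$$
Otherwise, $\Lambda_{k,t}=\Lambda_{k,t-1}$.

### 3.2 Proof of Theorem 3

Write $\mathbb P_h$ and $\mathbb E_h$ for probability and expectation under adversary $h$, and let $\rho=\max_h\mathbb E_h[R_{h,T}]$.

Let $\mathcal F_t$ be generated by all of the learner's internal randomness and the losses observed up to round $t$. Then $\mathcal A_t$, the gaps $d_{k,t}$ and $I_t$ are $\mathcal F_{t-1}$-measurable, through functions that do not depend on $h$. Consequently, $\Lambda_{k,t}$ is the density of $\mathbb P_k$ with respect to $\mathbb P_0$ on $\mathcal F_t$. In particular, it is a $\mathbb P_0$-martingale with mean one.

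Under adversary $0$,
$$
\rho\ge\mathbb E_0[R_{0,T}]=\mathbb E_0\sum_{t=1}^T d_{I_t,t}. \tag{6}
$$
Under adversary $k\ge1$, every other arm has mean loss at least $1/2$. A change of measure and the identity $\Lambda_{k,t-1}d_{k,t}=\delta$ yield
$$
\rho\ge\mathbb E_k\sum_{t:\,k\in\mathcal A_t}d_{k,t}\,\mathbf 1\{I_t\ne k\}
=\delta\,\mathbb E_0\sum_{t=1}^T\mathbf 1\{k\in\mathcal A_t,\ I_t\ne k\}. \tag{7}
$$
We sum (7) over $k$ and add $M$ times (6). A challenger that is played has $Md_{k,t}\ge\delta$, so each awake challenger contributes at least $\delta$ per round:
$$
2M\rho\ge\delta\,\mathbb E_0\sum_{t=1}^T\bigl(|\mathcal A_t|-1\bigr). \tag{8}
$$
Let $\nu$ be the number of challengers that have retired by the end of round $T$.

*First case: $\mathbb P_0(\nu\ge M/2)\le1/2$.* Since $M/2\ge B$, with probability at least $1/2$ there are $B$ awake challengers in every round. Then (8) gives
$$
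\rho\ge\frac{\delta BT}{4M}=\frac{\sqrt{BT\ln G}}{64}.
$$

*Second case: $\mathbb P_0(\nu\ge M/2)>1/2$.* Now $\mathbb E_0[\nu]\ge M/4$. We first show that the large likelihood ratios carry much of the total mass. Let
$$
U=\sum_{k=1}^M\Lambda_{k,T}\,\mathbf 1\{\Lambda_{k,T}\ge G\}.
$$
A retired challenger satisfies $\Lambda_{k,T}-1\le\Lambda_{k,T}\mathbf 1\{\Lambda_{k,T}\ge G\}-1/2$. At most $B$ unretired challengers have ever been awake, and they have $\Lambda_{k,T}<G$. The remaining ones have $\Lambda_{k,T}=1$. Therefore
$$
0=\mathbb E_0\sum_{k=1}^M(\Lambda_{k,T}-1)\le\mathbb E_0[U]-\frac{\mathbb E_0[\nu]}2+BG,
$$
which gives
$$
\mathbb E_0[U]\ge M/8-BG=BG. \tag{9}
$$

Next we bound the cost of producing this mass. Let $\varphi(u)=u\ln u-u+1$, which is nonnegative and vanishes at $1$. Suppose that challenger $k$ is played in round $t$, and abbreviate $d=d_{k,t}$. A direct computation shows that
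$$
\mathbb E_0\bigl[\varphi(\Lambda_{k,t})\mid\mathcal F_{t-1}\bigr]-\varphi(\Lambda_{k,t-1})
=\Lambda_{k,t-1}\cdot2d\ln\frac{1+2d}{1-2d}
\le9\,\Lambda_{k,t-1}\,d^2=9\,\delta d .
$$
The inequality uses $\ln\frac{1+2d}{1-2d}\le4d\ln3$ for $d\in[0,1/4]$, which holds by convexity. Summing over the rounds and applying (6), we obtain
$$
\mathbb E_0\sum_{k=1}^M\varphi(\Lambda_{k,T})\le9\,\delta\rho .
$$
For $u\ge G\ge8$ we have $\varphi(u)\ge u(\ln G)/2$. Together with (9), this gives
$$
\rho\ge\frac{BG\ln G}{18\,\delta}=\frac{\sqrt{BT\ln G}}{18}.
$$

In both cases, $\rho\ge\sqrt{BT\ln G}/64$. Finally, $B\ge A/2$ and $L\le2+3\ln\bigl(4(G+1)\bigr)\le7\ln G$. Hence $\rho\ge\sqrt{ATL}/(64\sqrt{14})\ge\sqrt{ATL}/240$. ∎

## 4. Algorithm and bound for oblivious losses

The adversaries of Section 3 shrink a gap whenever the learner gathers evidence for it. An oblivious adversary cannot do this if the learner starts its tests at random times.

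We develop this idea for the ordinary bandit, with arms $1,\dots,A$ and fixed loss vectors $\ell_t\in[0,1]^A$. Section 5 returns to sleeping arms.

The algorithm runs the potential of Section 2 as a base learner. In addition, each arm holds an integer *stake*. While the stake is positive, it follows a random walk whose drift is proportional to the base learner's excess loss over that arm. At zero, an upward step is accepted only with probability $1/H$. An arm whose stake reaches $H$ spends it on a *promotion*, which raises its weight in the base learner.

> **Algorithm 2** (Polynomial potential with stakes)
>
> *Parameter:* an integer $H\ge9$. Use $\Phi$, $\lambda$ and $q$ with $N=A$, $m=2$ and $\beta=H\sqrt A/2$.
>
> *Initialization:* $x=0\in\mathbb R^A$ and stakes $W_1=\dots=W_A=0$.
>
> *For* each round $t=1,2,\dots$:
> 1. Set $p_t=q(x)$. Draw independently an arm $J_t\sim p_t$, a uniform arm $U_t$, a uniform $V_t\in[0,1]$, and Bernoulli coins $C_{1,t},\dots,C_{A,t}$ with mean $1/H$. Declare the round a *learning round* or a *test round* by another, fair, coin. Write $j=U_t$.
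> 2. In a learning round, play $J_t$ and replace $x$ by $x+r_t$, where $r_t$ is given by (3). If $V_t\le\ell_{J_t,t}$, and either $W_j>0$ or $C_{j,t}=1$, increase $W_j$ by one.
> 3. In a test round with $W_j>0$, play $j$, and decrease $W_j$ by one if $V_t\le\ell_{j,t}$. In a test round with $W_j=0$, play $J_t$ and change nothing.
> 4. If $W_j=H$, promote $j$: set $W_j=0$ and replace $x_j$ by $\max\{x_j,\ \lambda(x)-AH/2\}$.

**Theorem 5.** *For every fixed sequence of loss vectors in $[0,1]^A$, every arm $i$ and every interval $[a,b]$ of $n=b-a+1$ rounds, Algorithm 2 satisfies*
$$
\mathbb E\sum_{t=a}^b\bigl(\ell_{I_t,t}-\ell_{i,t}\bigr)\le8AH+\frac{5n}H .
$$

Randomly timed checks of neglected arms are used for stochastic bandits with changes by Auer et al. (2019) and Wei and Luo (2021). Exploring only while an earned budget is positive is the principle of conservative bandits (Wu et al., 2016). A preprint of Zhang (2026), which we cite from memory, pairs a main learner with subroutines that look for local improvements, in order to adapt to an unknown number of switches up to logarithmic factors.

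Algorithm 2 avoids logarithms because it never needs a test to be reliable. Every promotion is paid for by the stake that triggered it, whether or not the arm is good.

We use the following notation. Let $\mathcal F_t$ be generated by the draws of the first $t$ rounds. Let $x_t$ and $W_{j,t}\in\{0,\dots,H-1\}$ be the values at the end of round $t$, and put $r_t=0$ in test rounds. Define
$$
g_{j,t}=p_t^\top\ell_t-\ell_{j,t}
$$
and
$$
\xi_{j,t}=\mathbf 1\{U_t=j\}\Bigl(\mathbf 1\{\text{learning round},\,V_t\le\ell_{J_t,t}\}-\mathbf 1\{\text{test round},\,V_t\le\ell_{j,t}\}\Bigr).
$$
The variable $\xi_{j,t}$ is defined even when the learner does not observe it. Before step 4, a positive stake changes by $\xi_{j,t}$, and a zero stake changes by $C_{j,t}\max\{\xi_{j,t},0\}$. Furthermore,
$$
\mathbb E[\xi_{j,t}\mid\mathcal F_{t-1}]=\frac{g_{j,t}}{2A},\qquad
\mathbb E[r_{j,t}\mid\mathcal F_{t-1}]=\frac{g_{j,t}}2 . \tag{10}
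$$

Fix $i$ and $[a,b]$. Let $\tau$ be the first round in $[a,b]$ in which $i$ is promoted, with $\tau=b$ if there is none. The next lemma is the step that needs the losses to be oblivious.

**Lemma 6.** $\displaystyle\mathbb E\sum_{t=a}^{\tau}g_{i,t}\le4AH$.

**Proof.** Let $Y_t=\sum_{s=a}^t\xi_{i,s}$. Since $\{t\le\tau\}\in\mathcal F_{t-1}$, (10) shows that the left-hand side equals $2A\,\mathbb E[Y_\tau]$. It suffices to prove that $\mathbb E[Y_\tau]\le2H$.

Generate each $J_t$ from $p_t$ and an independent uniform variable. Let $\mathcal G$ be generated by all the underlying independent draws except the coins $(C_{i,t})_{t\ge a}$. Consider a second run with the same draws, in which promotions of $i$ from round $a$ on leave $x$ unchanged. Let $Y'_t$ be the analogue of $Y_t$ in that run.

In the second run, from round $a$ on, the stake of $i$ affects only its own later values and the arm played in test rounds with $U_t=i$. These plays change neither $x$ nor the other stakes. They do not change the losses either, since those are fixed. So the whole path $Y'$ is $\mathcal G$-measurable. Also, $Y'_t=Y_t$ for $t\le\tau$.

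Fix an integer $u\ge1$. Let $\sigma$ be the first $t\in[a,b]$ with $Y'_t=H+u$, or $\infty$ if there is none. The path starts from $0$ and has steps in $\{-1,0,1\}$, so $Y_\tau\ge H+u$ implies $\sigma\le\tau$.

Suppose that $\sigma<\infty$. For $h=1,\dots,u$, let $t_h$ be the last round before $\sigma$ in which $Y'$ moves from $h-1$ to $h$. These rounds are distinct and $\mathcal G$-measurable, and $Y'_t\ge h$ for $t_h\le t\le\sigma$.

We claim that $\sigma\le\tau$ forces $C_{i,t_h}=0$ for every $h$. Assume instead that $\sigma\le\tau$ and $C_{i,t_h}=1$. Arm $i$ is not promoted in rounds $a,\dots,\sigma-1$. Hence $W_{i,t_h}\ge1$, whether or not the stake was zero before. A positive stake follows the increments of $Y$, so by induction
$$
W_{i,t}\ge Y_t-h+1\ge1\qquad\text{for }t_h\le t\le\sigma-1 .
$$
As $Y_{\sigma-1}=H+u-1$, we get $W_{i,\sigma-1}\ge H+u-h\ge H$, which is impossible. This proves the claim.

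The coins in question are independent of $\mathcal G$, so $\mathbb P(Y_\tau\ge H+u)\le(1-1/H)^u$. It follows that
$$
\mathbb E[Y_\tau]\le H+\sum_{u\ge1}(1-1/H)^u\le2H. \qquad ∎
$$

**Proof of Theorem 5.** Let $P$ be the total number of promotions, of all arms, during $[a,b]$. We decompose the regret as
$$
\sum_{t=a}^b\bigl(\ell_{I_t,t}-p_t^\top\ell_t\bigr)+\sum_{t=a}^\tau g_{i,t}+\sum_{t=\tau+1}^b g_{i,t}. \tag{11}
$$
Lemma 6 bounds the middle sum.

*The first sum.* By steps 2 and 3,
$$
\mathbb E\bigl[\ell_{I_t,t}-p_t^\top\ell_t\mid\mathcal F_{t-1}\bigr]=-\frac1{2A}\sum_{j:\,W_{j,t-1}>0}g_{j,t}.
$$
Let $\Delta_t$ be the total change of the stakes in round $t$ before step 4. Each zero stake increases with probability at most $1/(2AH)$, so (10) gives
$$
\mathbb E[\Delta_t\mid\mathcal F_{t-1}]\le\frac1{2A}\sum_{j:\,W_{j,t-1}>0}g_{j,t}+\frac1{2H}.
$$
Each promotion removes $H$ from the stakes. Their total is at most $AH$ before round $a$ and nonnegative after round $b$. Hence $\sum_{t=a}^b\Delta_t\ge HP-AH$. Combining these three relations,
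$$
\mathbb E\sum_{t=a}^b\bigl(\ell_{I_t,t}-p_t^\top\ell_t\bigr)\le AH+\frac n{2H}-H\,\mathbb E[P]. \tag{12}
$$

*The last sum.* Lemma 2 applies because $\beta\ge9\sqrt2/2>6$. By (5), the update of a learning round increases $\Phi$ by at most $2\sqrt A/\beta=4/H$ in expectation. This amounts to $2/H$ per round.

Now consider a promotion of some arm $j$, which changes $x$ into $x'$. Here $f(z)=\beta^2/z$. Using the value $\lambda(x)$ in the definition of $\Phi(x')$ gives
$$
\Phi(x')\le\Phi(x)+f(AH/2)=\Phi(x)+H/2. \tag{13}
$$
By (4) we have $\Phi(x)\le\lambda(x)+AH/2$, while $x'_j\ge\lambda(x)-AH/2$. Thus
$$
\Phi(x')-x'_j\le AH+H/2. \tag{14}
$$

If $\tau<b$, then (14) applies to arm $i$ in round $\tau$. Promotions never decrease a coordinate, and $x_{i,b}\le\Phi(x_b)$. Therefore
$$
\sum_{t=\tau+1}^b r_{i,t}\le x_{i,b}-x_{i,\tau}\le\Phi(x_b)-\Phi(x_\tau)+AH+H/2 .
$$
This also holds trivially if $\tau=b$. We take expectations, using $\{t>\tau\}\in\mathcal F_{t-1}$, the identity (10), and the two bounds on the growth of $\Phi$:
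$$
\mathbb E\sum_{t=\tau+1}^b g_{i,t}\le2\Bigl(\frac{2n}H+\frac H2\,\mathbb E[P]+AH+\frac H2\Bigr). \tag{15}
$$

When (12), Lemma 6 and (15) are substituted into (11), the terms in $\mathbb E[P]$ cancel. What remains is $7AH+H+9n/(2H)\le8AH+5n/H$. ∎

## 5. Applications against oblivious adversaries

Both applications use the same tuning. Given an integer $S\ge1$, let
$$
H=\max\Bigl\{9,\ \bigl\lceil\sqrt{T/(SA)}\,\bigr\rceil\Bigr\}.
$$
Consider at most $S$ fixed disjoint intervals within $[1,T]$, each with its own comparison arm. If $T\ge81SA$, Theorem 5 bounds the sum of the expected regrets on these intervals by
$$
8SAH+\frac{5T}H\le\Bigl(\frac{80}9+5\Bigr)\sqrt{SAT}\le14\sqrt{SAT}. \tag{16}
$$
If $T<81SA$, the sum is at most $T\le9\sqrt{SAT}$. So the bound $14\sqrt{SAT}$ holds in all cases.

### 5.1 Arms that wake up a bounded number of times

**Corollary 7.** *For every $S\ge1$, there is a sleeping bandit algorithm such that, against any oblivious adversary and for any $K$,*
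$$
\mathbb E[R_{k,T}]\le14\sqrt{SAT}
$$
*for each arm $k$ whose awake rounds form at most $S$ intervals.*

**Proof.** Maintain $A$ slots. An arm takes the first free slot when it wakes up and keeps it until it falls asleep. In each round, an unoccupied slot stands for the awake arm with the smallest index.

The assignment depends only on the awake sets, so the losses of the slots form a fixed sequence. Run Algorithm 2 on the slots. During each maximal awake interval, arm $k$ occupies a single slot, and (16) applies. ∎

For arms that are awake on one interval, the minimax regret is now determined in both settings. It is of order $\sqrt{AT}$ against oblivious adversaries, by Lemma 4 and Corollary 7. It is of order $\sqrt{ATL}$ against adaptive ones, by Theorems 1 and 3.

We do not determine the rate when the adversary is oblivious and arms may wake up arbitrarily often. In that case our results place it between orders $\sqrt{AT}$ and $\sqrt{ATL}$.

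### 5.2 Tracking the best arm

**Corollary 8.** *Consider the $A$-armed bandit with oblivious losses, and tune Algorithm 2 for $S$ as above. For every sequence of arms $i_1,\dots,i_T$ with at most $S-1$ switches,*
$$
\mathbb E\sum_{t=1}^T\bigl(\ell_{I_t,t}-\ell_{i_t,t}\bigr)\le14\sqrt{SAT}.
$$
*If $SA\le T$, no learner can guarantee less than $\sqrt{SAT}/29$.*

**Proof.** The upper bound is (16), applied to the intervals on which $i_t$ is constant.

The lower bound is standard. Concatenate $S$ independent instances of Lemma 4, each of length $\lfloor T/S\rfloor\ge A$, and give zero loss to all arms in any remaining rounds. The expected regret against the sequence of their distinguished arms is at least
$$
\frac{S\sqrt{A\lfloor T/S\rfloor}}{20}\ge\frac{\sqrt{SAT}}{20\sqrt2}\ge\frac{\sqrt{SAT}}{29}. \qquad ∎
$$

## References

- D. Adamskiy, W. M. Koolen, A. Chernov and V. Vovk. A closer look at adaptive regret. *ALT*, 2012.
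- J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 11, 2010.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.
- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 8, 2007.
- D. Chakrabarti, R. Kumar, F. Radlinski and E. Upfal. Mortal multi-armed bandits. *NIPS*, 2008.
- Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. Preprint, 2025.
- A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- Y. Freund, R. E. Schapire, Y. Singer and M. K. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
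- P. Gaillard, G. Stoltz and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- S. Kale. Multiarmed bandits with limited expert advice. *COLT*, 2014.
- T. V. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- Q. Nguyen and N. A. Mehta. Near-optimal per-action regret bounds for sleeping bandits. *AISTATS*, 2024. arXiv:2403.01315.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. Preprint, 2026 (cited from memory, details unverified).
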